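# Deterministic Order-Independent Recursions for Matrix Geometric Means Remember the Shape of Every Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karcher expectation of positive definite $n\times n$ matrices, $n\ge2$, can be estimated recursively by storing one matrix, but the estimate depends on the order of the data. We determine the exact cost of removing this dependence. Suppose that a deterministic recursive estimator has permutation-invariant output and is consistent for every finitely supported law on some open set, however small. We prove that its state determines every past input, up to permutation and scalar factors with product one. The same conclusion holds for every deterministic recursion that computes an Ando–Li–Mathias geometric mean of $N$ matrices with uniform error $o(1/N)$. For $3\times3$ diffusion tensors, a continuous state therefore needs $5k+1$ real numbers after $k$ inputs, and this is attained. We also characterize the continuous, congruence-invariant expectations that have an order-independent consistent estimator with a continuous state of bounded dimension. Among the self-dual ones, for real matrices with $n\ge3$, the symmetrized Kullback–Leibler mean is the unique one of least memory, up to a determinant reparametrization.

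## 1 Introduction

Segmentation, clustering and atlas construction for diffusion tensor images (DTI) all require the mean of a growing collection of positive definite matrices. Cheng, Salehian and Vemuri [1] proposed updating such means recursively and studied three algorithms. The first estimates the Karcher expectation by moving a fraction $1/k$ of the way along the geodesic towards the $k$th input. The second computes the symmetrized Kullback–Leibler ($KL_s$) mean of [2], and the third computes the Log-Euclidean mean of [3]. Each lacks one property of the Karcher mean. The first depends on the order of the data, the second does not reduce to the scalar geometric mean, and the third is not congruence invariant. It is natural to ask whether a better recursion, possibly for a different mean, could have all three properties.

There are many candidate means. Ando, Li and Mathias (ALM) [4] listed axioms for a matrix geometric mean. These are satisfied by their own construction, by that of [5], and by the Karcher mean [6]. The geodesic recursion is the inductive mean of [7], and Sturm [8] proved its consistency for all laws of finite variance. Hansen [9] showed that two particular updating rules, combined with natural axioms, each force a non-symmetric mean. He also pointed out the absence of an explicit update for the Karcher mean. Poloni [10] found group-theoretic obstructions to deriving symmetry formally from compositions and limits of simpler means. For scalar means, Pasteczka [11] studied additive states and the relation of indistinguishability under further inputs, which we also use. In discrete streaming, Ganguly [12] and Li, Nguyen and Woodruff [13] reduced algorithms that handle insertions and deletions to linear sketches. Our Section 2.1 adapts their idea of studying differences of indistinguishable inputs.

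The obstructions in [9,10] concern specified constructions. Here we allow arbitrary deterministic recursions. Call $X/(\det X)^{1/n}$ the *shape* of $X$. Our contributions are the following.

(i) An order-independent estimator that is consistent for the Karcher expectation, for all finitely supported laws on an open set, must remember the shape of every input. The same holds for every continuous, congruence-invariant extension of the scalar geometric expectation (Theorem 2). No continuity or invariance of the estimator is assumed.

(ii) A recursion that computes any ALM mean on an open set, even with uniform error $o(1/N)$, must remember every shape and the product of the determinants. This gives the exact dimension of the smallest continuous state at each step (Theorem 3).

(iii) On matrices of determinant one, a continuous invariant expectation either depends on finitely many polynomial moments or forces its order-independent consistent estimators to remember everything (Theorem 4). On the full cone we characterize the expectations of bounded continuous memory (Theorem 5). For real matrices with $n\ge3$ we identify the cheapest invariant self-dual ones (Theorem 6).

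The main tool is a local rigidity theorem for a functional equation (Theorem 1). It shows that a *single* confusion between two data sets with different shapes already forces polynomial behaviour.

Section 2 develops the method and proves Theorems 1–5. Section 3 applies them to the algorithms of [1], and Section 4 concludes.

## 2 Methods

### 2.1 Recursive Algorithms and Expectations

Fix $n\ge2$. Let $P_n$ be the cone of real symmetric, or of complex Hermitian, positive definite matrices. Its real dimension $D$ is $n(n+1)/2$ or $n^2$, respectively. The groups $GL_n$ and $SL_n$ are taken over the same field and act by $g\cdot X=gXg^*$. Let $P_n^1$ be the set of shapes, that is, the matrices in $P_n$ of determinant one. A *polynomial* is a polynomial in the real and imaginary parts of matrix entries. For a tuple $\mathbf X=(X_1,\dots,X_k)$, put $\delta_{\mathbf X}=\sum_i\delta_{X_i}$.

The data lie in a domain $\Omega$, which is either a nonempty open subset of $P_n$ or $P_n^1$. A *recursive algorithm* has a fixed initial state $S_0$ and computes
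$$S_k=U_k(S_{k-1},X_k),\qquad G_k=O_k(S_k)\in P_n .$$
The state sets and the maps $U_k,O_k$ are arbitrary. The algorithm is *order-independent* if every output $G_N$ is a symmetric function of $X_1,\dots,X_N$. The states need not be symmetric. It *uses $m_k$ registers* if $S_k$ is a continuous function $\Omega^k\to\mathbb R^{m_k}$. Continuity of the state is assumed only when registers are counted.

An *expectation* is a map $T$ from compactly supported probability measures on $P_n$ to $P_n$ that is continuous under weak convergence with supports in a fixed compact set. It is *invariant* if $T(g\cdot\mu)=g\cdot T(\mu)$ for all $g\in GL_n$. It is *geometric* if it is invariant and
$$T(\mu)=\exp\int\log X\,d\mu(X)\quad\text{for $\mu$ supported on diagonal matrices.}\tag{1}$$
The Karcher expectation is geometric; see [8] for its continuity. An algorithm is *consistent for $T$ on $\Omega$* if $G_N\to T(\mu)$ in probability under i.i.d. sampling from each finitely supported law $\mu$ on $\Omega$.

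Fix $T$. All measures below have compact support. Let $L(\Omega)$ be the set of signed measures $\nu$ on $\Omega$, of total mass zero, such that $T(\mu)=T(\mu')$ whenever $\mu,\mu'$ are probability measures on $\Omega$ with $\mu'-\mu\in\mathbb R\nu$. Put
$$V(\Omega)=\Big\{\varphi\in C(\Omega):\int\varphi\,d\nu=0\ \text{ for all }\nu\in L(\Omega)\Big\}.$$

**Lemma 1.** (a) A signed measure on $\Omega$ belongs to $L(\Omega)$ if and only if it annihilates $V(\Omega)$. Hence, for $\mu$ on $\Omega$, the integrals of the functions in $V(\Omega)$ determine $T(\mu)$.

(b) Let $\nu$ have mass zero and support in a finite set $F\subset\Omega$. Suppose that $T(\mu+h\nu)=T(\mu)$ whenever $h>0$ and $\mu,\mu+h\nu$ are probability measures on $\Omega$ with the same finite support, containing $F$. Then $\nu\in L(\Omega)$.

*Proof.* We begin with a criterion. Let $\nu\neq0$ have mass zero. Suppose there is a positive measure $\rho\ge|\nu|$ such that, for probability measures $\mu$,
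$$T(\mu+h\nu)=T(\mu)\quad\text{whenever } h>0\text{ and }\mu\ge h\rho.\tag{2}$$
Then $\nu\in L(\Omega)$. Indeed, let $\mu'-\mu\in\mathbb R\nu$ and $\bar\rho=\rho/\rho(\Omega)$. Every measure on the segment from $(1-\varepsilon)\mu+\varepsilon\bar\rho$ to $(1-\varepsilon)\mu'+\varepsilon\bar\rho$ dominates $\varepsilon\bar\rho$. Finitely many applications of (2) show that $T$ agrees at the two ends. Now let $\varepsilon\to0$.

If $\nu_1,\nu_2\in L(\Omega)$, their sum satisfies (2) with $\rho=|\nu_1|+|\nu_2|$. Thus $L(\Omega)$ is a linear space.

Next let $\nu_j\in L(\Omega)$ have bounded total variation and supports in one compact subset of $\Omega$, and let $\nu_j\to\nu$ weakly. Along a subsequence, $|\nu_j|\to\rho\ge|\nu|$. If $\mu\ge h\rho$, then $\mu_j=\mu-h\rho+h|\nu_j|$ and $\mu_j+h\nu_j$ are positive measures. After normalization they have the same expectation and converge to $\mu$ and $\mu+h\nu$. So (2) holds and $\nu\in L(\Omega)$.

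The Krein–Šmulian theorem [14, IV.6.4] says that a subspace of the dual of a Fréchet space is weak\* closed if its intersection with the polar of every zero neighbourhood is weak\* closed. For $C(\Omega)$ these polars are metrizable sets of measures with bounded variation and a common compact support. Hence $L(\Omega)$ is weak\* closed, and (a) follows from the Hahn–Banach theorem.

For (b), let $\mu'=\mu+h\nu$ with $h>0$. Write $\mu=\lambda+h\nu^-$ and $\mu'=\lambda+h\nu^+$ with $\lambda\ge0$. Approximate $\lambda$ by finitely supported measures of the same mass on its support. Mix a small multiple of the uniform law on $F$ into both measures, and pass to the limit. ∎

The next lemma turns one coincidence of states into a statement about all laws.

**Lemma 2.** Let an order-independent recursive algorithm be consistent for $T$ on $\Omega$. If $S_k(\mathbf X)=S_k(\mathbf X')$, then $\nu=\delta_{\mathbf X'}-\delta_{\mathbf X}$ belongs to $L(\Omega)$.

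*Proof.* We apply Lemma 1(b), with $F$ the set of entries of the two tuples. Let $\mu$ and $\mu'=\mu+h\nu$ have a common support of size $b$. On this support $G_N$ is a function of the count vector $c\in\mathbb Z^b$.

If all counts are at least $k$, the sample can be ordered to begin with $\mathbf X$. Replacing this prefix by $\mathbf X'$ gives $G_N(c+\nu)=G_N(c)$.

Let $B_N$ be the set of count vectors of total $N$ with $\|c-N\mu\|_\infty\le\sqrt N$, and let $q=\lfloor hN\rfloor$. For large $N$, every vector $c+i\nu$ with $c\in B_N$ and $0\le i\le q$ has all entries at least $k$. Therefore
$$G_N(c)=G_N(c+q\nu)\qquad(c\in B_N).$$
The vector $c+q\nu$ is within $O(\sqrt N)$ of $N\mu'$. By Stirling's formula there is $a>0$ such that, for large $N$, the multinomial probabilities of $c$ under $\mu$ and of $c+q\nu$ under $\mu'$ are both at least $aN^{-(b-1)/2}$. After decreasing $a$, we also have $|B_N|\ge aN^{(b-1)/2}$.

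Suppose that $T(\mu)\ne T(\mu')$, and choose disjoint neighbourhoods of these two points. For each $c\in B_N$, the common output misses at least one of them. The two error probabilities then sum to at least $a^2$ for all large $N$, which contradicts consistency. ∎

### 2.2 A Functional Equation on the Space of Shapes

On a vector space, equations of the form $\sum_j\varphi_j(x+a_jy)=0$ are classically solved by eliminating one unknown function at a time, and under nondegeneracy assumptions their continuous solutions are polynomials [15]. In our setting the eliminating operators do not commute. We handle this with the filtration argument that underlies the theory of associated varieties [16], which we give in full.

**Theorem 1.** Let $Z_1,\dots,Z_s\in P_n^1$ be distinct. There is an integer $d$ with the following property. If $W\subset SL_n$ is open and connected, and continuous functions $\varphi_j$ on $W\cdot Z_j$ satisfy
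$$\sum_{j=1}^s\varphi_j(g\cdot Z_j)=0\qquad(g\in W),\tag{3}$$
then $\varphi_1$ agrees on $W\cdot Z_1$ with a polynomial of degree at most $d$.

*Proof.* The case $s=1$ is trivial. Choose $g_0\in SL_n$ with $Z_1=g_0\cdot I$. Replacing $W$ by $Wg_0$ and each $Z_j$ by $g_0^{-1}\cdot Z_j$, we may assume $Z_1=I$.

Let $\mathfrak g$ be the real Lie algebra of $SL_n$, and let $\mathfrak k_j$ be that of the stabilizer of $Z_j$. The stabilizer $K$ of $I$ is the connected group $SO(n)$ or $SU(n)$. The real $K$-module $\mathfrak g/\mathfrak k_1$ is the space of traceless symmetric or Hermitian matrices, and it is irreducible. For $j\ge2$ we have $\mathfrak k_j\not\subset\mathfrak k_1$. Otherwise the two algebras, having equal dimension, would coincide. Then $Z_j$ would commute with $K$ and so would equal $I$.

Let $\mathcal U$ be the enveloping algebra of $\mathfrak g_{\mathbb C}$, with degree filtration $\mathcal U_i$. By the Poincaré–Birkhoff–Witt theorem, $\operatorname{gr}\mathcal U$ is the ring of polynomial functions on $\mathfrak g_{\mathbb C}^*$. Define the left ideals
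$$\mathcal J=\bigcap_{j\ge2}\mathcal U\mathfrak k_j,\qquad \mathcal I=\mathcal U\mathfrak k_1+\mathcal J .$$

*Step 1: for any $\xi_j\in\mathfrak k_j$, some power of the polynomial $\xi_2\cdots\xi_s$ lies in $\operatorname{gr}\mathcal J$.*

Put $u=\xi_2\cdots\xi_s\in\mathcal U$ and $e=s-1$. Filter $\mathcal N=\bigoplus_{j\ge2}\mathcal U/\mathcal U\mathfrak k_j$ by letting $\mathcal N_i$ be the direct sum of the images of $\mathcal U_i$. The annihilator of $v=(1,\dots,1)$ is $\mathcal J$. Modulo terms of lower degree, any $\xi_j$ can be moved to the right end of a product. Hence $u\mathcal N_i\subset\mathcal N_{i+e-1}$, and $u^rv\in\mathcal N_{re-r}$.

Give $\mathcal Uv$ the filtration induced from $\mathcal N$. Its graded module is a submodule of $\operatorname{gr}\mathcal N$, so it is finitely generated by Hilbert's basis theorem. Lift homogeneous generators to elements $a_1v,\dots,a_lv$, and let $c$ bound the degrees of $a_1,\dots,a_l$. Induction on $i$ gives
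$$\mathcal Uv\cap\mathcal N_i\subset\mathcal U_{i+c}\,v .$$
For $r>c$ we obtain $u^rv=wv$ with $w\in\mathcal U_{re-1}$. Then $u^r-w\in\mathcal J$ has the required symbol.

*Step 2: $\mathcal U/\mathcal I$ is finite-dimensional.*

Let $\mathcal Z\subset\mathfrak g^*_{\mathbb C}$ be the zero set of $\operatorname{gr}\mathcal I$. Every $\lambda\in\mathcal Z$ vanishes on $\mathfrak k_1$. By Step 1, it also vanishes on some $\mathfrak k_j$ with $j\ge2$.

For $\xi\in\mathfrak k_1$ and $w\in\mathcal I$, both $\xi w$ and $w\xi$ lie in $\mathcal I$. Thus $\mathcal I$ is stable under $\operatorname{ad}\mathfrak k_1$, and $\mathcal Z$ is stable under $K$. Fix $\lambda\in\mathcal Z$. The real-analytic sets
$$\{\kappa\in K:\lambda(\operatorname{Ad}(\kappa)\mathfrak k_j)=0\},\qquad j=2,\dots,s,$$
cover the connected manifold $K$, so one of them equals $K$. For this $j$, the functional $\lambda$ vanishes on
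$$\mathfrak k_1+\sum_{\kappa\in K}\operatorname{Ad}(\kappa)\mathfrak k_j .$$
This $K$-stable subspace strictly contains $\mathfrak k_1$, so by irreducibility it is $\mathfrak g$. Hence $\lambda=0$. By the Nullstellensatz, $\operatorname{gr}\mathcal I$ has finite codimension, and therefore so does $\mathcal I$.

*Step 3: solving the equation.*

Put $f_j(g)=\varphi_j(g\cdot Z_j)$, and let $\mathcal U$ act on distributions on $W$ by left-invariant differential operators. Then $\mathfrak k_jf_j=0$, so (3) gives $\mathcal If_1=0$.

Every finite-dimensional representation of $\mathfrak g$ integrates to a representation of $SL_n$ with polynomial matrix coefficients [17]. Let $\pi$ be the representation obtained from $\mathcal U/\mathcal I$. For $y=w+\mathcal I$, define the distribution $F_y=wf_1$. It satisfies $\xi F_y=F_{\xi y}$ for $\xi\in\mathfrak g$.

By the product rule, every left-invariant derivative of $g\mapsto F_{\pi(g)^{-1}y}(g)$ vanishes. Since $W$ is connected, this distribution is a constant $\ell(y)$, which is linear in $y$. Consequently
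$$f_1(g)=\ell(\pi(g)y_0),\qquad y_0=1+\mathcal I .$$
The right side is a polynomial in $g$ whose degree is bounded in terms of $\pi$. It is right $K$-invariant on $SL_n$, because $\mathfrak k_1y_0=0$. Averaging over $K$ represents it by a right $K$-invariant polynomial on all matrices. By the first fundamental theorem of invariant theory [17], such polynomials are generated by the entries of $gg^*$, by $\det g$, and by their conjugates. Since $\det g=1$, the theorem follows. ∎

### 2.3 Order-Independent Estimators of the Karcher Expectation

We will use the geodesic
$$\Gamma(t)=\operatorname{diag}(e^t,e^{-t},1,\dots,1).$$
Along $\Gamma$, a polynomial of degree at most $d$ is a linear combination of the functions $e^{lt}$ with integers $|l|\le d$. By (1), however, a geometric expectation must average $t$ itself. The next lemma exploits this conflict.

**Lemma 3.** Let $T$ be geometric and let $\Omega\subset P_n$ be open. If $\nu\in L(\Omega)$ is finitely supported, then its image under the shape map is zero.

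*Proof.* Suppose not. Group the atoms of $\nu$ by shape:
$$\nu=\sum_{j=1}^s\sum_a c_{ja}\,\delta_{\tau_{ja}Z_j},\qquad c:=\sum_a c_{1a}\ne0,$$
where the $Z_j\in P_n^1$ are distinct and $\tau_{ja}>0$. Applying one congruence to both $\nu$ and $\Omega$, we may assume $Z_1=I$.

Choose an open set $\Omega'\supset\operatorname{supp}\nu$ with compact closure in $\Omega$. Choose a connected open neighbourhood $W$ of the identity in $SL_n$ such that, for all $g\in W$,
$$g\cdot\operatorname{supp}\nu\subset\Omega',\qquad g^{-1}\cdot\Omega'\subset\Omega .$$
Invariance of $T$ gives $g\cdot\nu\in L(\Omega')$ for $g\in W$. Hence, for each $\varphi\in V(\Omega')$, the functions
$$\varphi_j(Z)=\sum_a c_{ja}\,\varphi(\tau_{ja}Z)$$
satisfy (3). By Theorem 1, $\varphi_1(\Gamma(t))$ is a combination of the $e^{lt}$, $|l|\le d$, on an interval $|t|<t_0$ where $\Gamma(t/2)\in W$. Neither $d$ nor $t_0$ depends on $\varphi$.

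Take $0<\eta<t_0/(2d+1)$ and put
$$Q(z)=\prod_{l=-d}^d(z-e^{l\eta})=\sum_{i=0}^{2d+1}b_iz^i,\qquad
\sigma=\sum_{i,a}b_i\,c_{1a}\,\delta_{\tau_{1a}\Gamma(i\eta)} .$$
Then $\int\varphi\,d\sigma=\sum_ib_i\varphi_1(\Gamma(i\eta))=0$ for every $\varphi\in V(\Omega')$. By Lemma 1, $\sigma\in L(\Omega')$.

On the other hand, $1$ is a simple root of $Q$, so
$$\int\log\frac{X_{11}}{X_{22}}\,d\sigma(X)=2c\,\eta\,Q'(1)\ne0 .$$
The normalized positive and negative parts of $\sigma$ are supported on diagonal matrices. By (1) they have different expectations, which contradicts $\sigma\in L(\Omega')$. ∎

Call two $k$-tuples *equivalent* if, after a permutation, $X_i'=\tau_iX_i$ with $\tau_i>0$ and $\prod_i\tau_i=1$. This means that they have the same multiset of shapes and the same product of determinants.

**Theorem 2.** Let $T$ be a geometric expectation and let $\Omega\subset P_n$ be nonempty and open. Consider an order-independent recursive algorithm that is consistent for $T$ on $\Omega$.

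(a) For every $k$, the state $S_k$ determines the multiset of shapes of $X_1,\dots,X_k$. If the algorithm uses $m_k$ registers, then $m_k\ge k(D-1)$.

(b) If $T$ is the Karcher expectation, then $S_k$ determines the tuple up to equivalence, and any register count satisfies
$$m_k\ge k(D-1)+1.\tag{4}$$
One algorithm attains (4) for all $k$.

*Proof.* If $S_k(\mathbf X)=S_k(\mathbf X')$, then Lemmas 2 and 3 show that the two multisets of shapes coincide.

To count registers, choose $k$ points of $\Omega$ with distinct shapes. Vary their shapes in small disjoint neighbourhoods, keeping the determinants fixed. On this manifold of dimension $k(D-1)$, the state is continuous and injective. Invariance of domain gives $m_k\ge k(D-1)$.

For the Karcher expectation, taking traces in the Karcher equation $\int\log(T^{-1/2}XT^{-1/2})\,d\mu=0$ gives
$$\log\det T(\mu)=\int\log\det X\,d\mu .$$
By Lemma 2, $T(\delta_{\mathbf X}/k)=T(\delta_{\mathbf X'}/k)$, so the products of the determinants agree. Letting $\det X_1$ vary as well gives (4).

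Finally, store the traceless logarithms of the $k$ shapes together with $\sum_i\log\det X_i$. This state has $k(D-1)+1$ coordinates. It determines the Karcher mean, which is symmetric and jointly homogeneous [6]. The Karcher mean is consistent because $T$ is continuous. ∎

### 2.4 Ando–Li–Mathias Means

We need only five of the ten axioms of [4]. Call $M:P_n^N\to P_n$ an *ALM mean* if it has the following properties:

- $M(\mathbf X)=(X_1\cdots X_N)^{1/N}$ when the $X_i$ commute.
- $M(\tau_1X_1,\dots,\tau_NX_N)=(\prod_i\tau_i)^{1/N}M(\mathbf X)$ for $\tau_i>0$.
- $M$ is symmetric.
- $M$ is monotone in each variable for the positive semidefinite order.
- $M(g\cdot\mathbf X)=g\cdot M(\mathbf X)$ for $g\in GL_n$.

No compatibility between different values of $N$ is required. Let $\operatorname{dist}(A,B)$ be the Thompson distance, the least $r\ge0$ with $e^{-r}A\le B\le e^rA$.

No ALM mean can distinguish equivalent tuples, whatever further inputs follow. The next theorem is a uniform converse.

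**Theorem 3.** Let $\Omega\subset P_n$ be open and let $\mathbf X,\mathbf X'\in\Omega^k$ be inequivalent. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every ALM mean $M$ of $N$ variables, some $\mathbf Y\in\Omega^{N-k}$ satisfies
$$\operatorname{dist}\big(M(\mathbf X,\mathbf Y),M(\mathbf X',\mathbf Y)\big)\ge c/N.\tag{5}$$

Consequently, let $(M_N)$ be any sequence of ALM means. If a recursive algorithm satisfies $\sup_{\Omega^N}\operatorname{dist}(G_N,M_N)=o(1/N)$, then each state determines the past inputs up to equivalence. The least possible number of registers at step $k$ is $k(D-1)+1$.

*Proof.* Suppose first that the shapes agree. After a permutation, $X_i'=\tau_iX_i$ with $\tau=\prod_i\tau_i\ne1$, and the left side of (5) equals $|\log\tau|/N$.

Now suppose that the shapes differ and that (5) fails. Then there are ALM means $M^{(j)}$ of $N_j\to\infty$ variables with
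$$\varepsilon_j:=N_j\sup_{\mathbf Y\in\Omega^{N_j-k}}\operatorname{dist}\big(M^{(j)}(\mathbf X,\mathbf Y),M^{(j)}(\mathbf X',\mathbf Y)\big)\longrightarrow0 .$$
Monotonicity and joint homogeneity give the standard estimate
$$\operatorname{dist}\big(M^{(j)}(\mathbf A),M^{(j)}(\mathbf B)\big)\le\frac1{N_j}\sum_i\operatorname{dist}(A_i,B_i).$$
By symmetry, $M^{(j)}$ is therefore a 1-Lipschitz function of the empirical measure in the Wasserstein distance $W_1$. It takes the value $I$ at $\delta_I$.

Every compactly supported law is a $W_1$-limit of $N_j$-point empirical measures on its support, and closed Thompson balls are compact. A diagonal argument over a countable dense set of laws gives a subsequence and a 1-Lipschitz map $T$ such that $M^{(j)}(\mathbf A^{(j)})\to T(\mu)$ whenever the empirical measures of $\mathbf A^{(j)}$ tend to $\mu$ in $W_1$. The first and last axioms pass to the limit, so $T$ is a geometric expectation.

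Put $\nu=\delta_{\mathbf X'}-\delta_{\mathbf X}$, and let $F$ be the set of entries of the two tuples. Take $\mu$ and $\mu+h\nu$ as in Lemma 1(b). Start from an $N_j$-point sample on $\operatorname{supp}\mu$ whose empirical measure tends to $\mu$, and replace a copy of $\mathbf X$ by $\mathbf X'$ a total of $\lfloor hN_j\rfloor$ times. As in Lemma 2, this is possible for large $j$. The mean moves by at most $h\varepsilon_j$, so $T(\mu)=T(\mu+h\nu)$. Hence $\nu\in L(\Omega)$, which contradicts Lemma 3. This proves (5).

If an algorithm with error $o(1/N)$ had the same state on $\mathbf X$ and $\mathbf X'$, the left side of (5) for $M_N$ would be $o(1/N)$ uniformly in $\mathbf Y$. This is impossible. The register bound follows as in Theorem 2, and the state constructed there computes every ALM mean exactly. ∎

The error $o(1/N)$ cannot be replaced by $O(1/N)$. On a relatively compact $\Omega$, replacing the first input by a fixed matrix changes an ALM mean by only $O(1/N)$.

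### 2.5 The Invariant Means That Are Recursive

We now drop condition (1). On the space of shapes, nothing lies between finitely many moments and complete recall.

**Theorem 4.** Let $T$ be an invariant expectation. On the domain $P_n^1$, exactly one of the following holds.

(a) There is $d$ such that $T(\mu)$ is determined by the polynomial moments of $\mu$ of degree at most $d$.

(b) In every order-independent recursive algorithm consistent for $T$, each state determines the entire multiset of past inputs.

Alternative (b) holds whenever $T$ is continuous on laws on $P_n^1$ for some Wasserstein distance $W_p$ with $1\le p<\infty$.

*Proof.* If (b) fails, Lemma 2 gives a nonzero measure $\nu=\sum_jc_j\delta_{Z_j}\in L(P_n^1)$, with distinct $Z_j$ and $c_1\ne0$. By invariance, every $\varphi\in V(P_n^1)$ satisfies $\sum_jc_j\varphi(g\cdot Z_j)=0$ on $SL_n$. Theorem 1 shows that $V(P_n^1)$ consists of polynomials of bounded degree, and Lemma 1 gives (a).

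If (a) holds, running sums of monomials compute $T(\delta_{\mathbf X}/k)$ with boundedly many registers. This algorithm is order-independent and consistent. By invariance of domain, it violates (b) for large $k$.

For the last assertion, assume (a). On the real line, form the convolution $\sigma_R$ of $\delta_0-\delta_1$ with the $2d$ measures
$$\delta_0-e^{-lR}\delta_R,\qquad \delta_0-e^{-lR}\delta_{-R}\qquad(1\le l\le d).$$
It annihilates $e^{lt}$ for all integers $|l|\le d$. It is supported in $|t|\le dR+1$, and it differs from $\delta_0-\delta_1$ by $O(e^{-R})$ in total variation.

The images under $\Gamma$ of its normalized positive and negative parts therefore have equal expectations. As $R\to\infty$, they converge in every $W_p$ to $\delta_I$ and $\delta_{\Gamma(1)}$. But invariance gives $T(\delta_X)=aX$ for a constant $a>0$, so these two limits have different expectations. Thus $T$ is not $W_p$-continuous. ∎

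On the full cone, define the *memory* $m(T)\le\infty$ as the least $m$ for which some order-independent algorithm, consistent for $T$ on $P_n$, uses at most $m$ registers at every step.

**Theorem 5.** Every expectation satisfies $m(T)=\dim V(P_n)-1$. An invariant expectation has finite memory if and only if it is determined by finitely many integrals
$$\int p(X)\,(\det X)^z\,(\log\det X)^l\,d\mu(X),\tag{6}$$
where $p$ is a polynomial, $z\in\mathbb C$, and $l\ge0$ is an integer.

*Proof.* Write $V=V(P_n)$, which contains the constants. By Lemma 1, running sums of a basis of $V$ modulo constants compute $T(\delta_{\mathbf X}/k)$. Hence $m(T)\le\dim V-1$.

Conversely, suppose that $m$ registers suffice but that the components of some $\Phi:P_n\to\mathbb R^{m+1}$ lie in $V$ and are independent modulo constants. After an affine change of $\Phi$, there are points $A_0,\dots,A_{m+1}$ with $\Phi(A_0)=0$ and $\Phi(A_j)=e_j$, the $j$th basis vector. Choose paths $\gamma_j:\mathbb R\to P_n$ equal to $A_0$ for $t\le0$ and to $A_j$ for $t\ge1$. For a positive integer $R$ and $u\in[0,R]^{m+1}$, define the tuple
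$$\mathbf X(u)=\big(\gamma_j(u_j-i)\big)_{1\le j\le m+1,\ 0\le i<R}.$$
Then $\int\Phi\,d\delta_{\mathbf X(u)}=u+O(1)$, uniformly in $u$ and $R$.

By the Borsuk–Ulam theorem, two opposite boundary points $u,u'$ of the cube give the same state. By Lemma 2, their sums of $\Phi$ agree. Since $\|u-u'\|_\infty=R$, this is impossible for large $R$. The formula for $m(T)$ follows.

Now let $T$ be invariant and $\dim V<\infty$. Then $V$ is stable under $GL_n$. Evaluations at $\dim V+1$ distinct shapes are linearly dependent on $V$, and this dependence persists under $SL_n$. By Theorem 1, every $\varphi\in V$ is polynomial on $P_n^1$.

The scalings $\varphi\mapsto\varphi(e^t\,\cdot)$ form a continuous one-parameter group on $V$. Its Jordan form expresses $\varphi(e^tZ)$, for $Z\in P_n^1$, as a finite sum of terms $t^le^{\lambda t}p(Z)$. Substituting $t=\frac1n\log\det X$ and $Z=e^{-t}X$ gives the integrands in (6). Conversely, finitely many integrals (6) can be maintained as running sums. ∎

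## 3 Applications

### 3.1 Optimality of the Symmetrized KL-Divergence Mean

Put $A=\int X\,d\mu$ and $B=\int X^{-1}d\mu$. The $KL_s$ expectation [1,2] is the unique positive definite solution $Q$ of $QBQ=A$, namely
$$T_{KL}(\mu)=B^{-1/2}\big(B^{1/2}AB^{1/2}\big)^{1/2}B^{-1/2}.$$
Call an expectation *self-dual* if it commutes with matrix inversion. Both $T_{KL}$ and the Karcher expectation are invariant and self-dual.

**Theorem 6.** Consider real matrices with $n\ge3$. Every invariant self-dual expectation satisfies $m(T)\ge n(n+1)$. Equality holds if and only if
$$T(\mu)=\Psi^{-1}\big(T_{KL}(\Psi_*\mu)\big),\qquad \Psi(X)=(\det X)^\alpha X,\tag{7}$$
for some real $\alpha\ne-1/n$.

*Proof.* Suppose that $m(T)\le2D=n(n+1)$. The space $V=V(P_n)$ then has dimension at most $2D+1$, and it is stable under congruence and inversion. Invariance and self-duality give $T(\delta_X)=X$, so $V$ separates points. In particular, $SL_n$ acts nontrivially on $V$.

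Decompose $V$ into irreducible $SL_n(\mathbb R)$-modules. These are absolutely irreducible because the group is split. On each of them, evaluation at some $\tau I$ is a nonzero $SO(n)$-invariant functional. By the Cartan–Helgason theorem [18, Ch. V, Thm. 4.1], each highest weight therefore has even coefficients in the fundamental weights $\omega_i$.

The weights $2\omega_1$ and $2\omega_{n-1}$ give two non-isomorphic, mutually dual modules of dimension $D$. Weyl's dimension formula is strictly increasing in each coefficient. The remaining minimal nonzero weights have the following dimensions.

| Highest weight | Dimension |
|---|---|
| $4\omega_1$ or $4\omega_{n-1}$ | $\binom{n+3}{4}$ |
| $2\omega_1+2\omega_{n-1}$ | $D^2-n^2$ |
| $2\omega_i$, $\ 2\le i\le n-2$ | $\frac1{n+1}\binom{n+1}{i}\binom{n+1}{i+1}\ge\frac{n^2(n^2-1)}{12}$ |

All of these exceed $2D$, except for $2\omega_2$ when $n=4$, where the dimension equals $2D$.

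In that exceptional case, $V$ would consist of the constants and this one module. By Schur's lemma, scaling by $\tau$ would act on the module as $\tau^\lambda$. Inversion would force $\lambda=-\lambda$, and $V$ could not separate $X$ from $2X$. So this case does not occur.

Thus $V$ contains one of the two modules of dimension $D$. Inversion exchanges their types, so $V$ is the sum of both modules and the constants. In particular, $m(T)=2D$.

One of the two modules is isomorphic to the space of linear forms on symmetric matrices. It is therefore spanned by the entries of an $SL_n$-equivariant map $\Psi$ from $P_n$ to symmetric matrices. Schur's lemma gives $\Psi(\tau X)=\tau^\lambda\Psi(X)$ with $\lambda$ real. The matrix $\Psi(I)$ is nonzero and fixed by $SO(n)$, so we may normalize it to $I$. Hence $\Psi(X)=(\det X)^\alpha X$ with $\lambda=1+n\alpha$. The other module is spanned by the entries of $\Psi(X)^{-1}$. Since $V$ separates points, $\lambda\ne0$.

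The homeomorphism $\Psi$ commutes with inversion and transforms congruence by $g$ into congruence by $|\det g|^\alpha g$. Therefore $T'=\Psi\circ T\circ\Psi_*^{-1}$ is invariant and self-dual, and it depends only on $(A,B)$.

Given $\mu$, apply the congruence by $T_{KL}(\mu)^{-1/2}$. The resulting law has $A=B$, so it has the same pair $(A,B)$ as its image under inversion. Its $T'$-expectation thus equals its own inverse, and hence equals $I$. It follows that $T'=T_{KL}$.

Conversely, every expectation (7) is invariant and self-dual, and it is computed from two running sums of symmetric matrices. ∎

### 3.2 Consequences for Diffusion Tensors

Table 1 compares the algorithms for real $3\times3$ tensors. Its first three rows show that none of order independence, invariance and condition (1) can be removed from Theorem 2.

**Table 1.** Properties and number of registers after $k$ inputs.

| Algorithm | Order-independent | Invariant | Satisfies (1) | Registers |
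|---|---|---|---|---|
| Geodesic recursion | no | yes | yes | $6$ |
| Log-Euclidean mean | yes | no | yes | $6$ |
| $KL_s$ mean | yes | yes | no | $12$ (optimal) |
| Any ALM mean | yes | yes | yes | $5k+1$ (optimal) |

Continuity of the expectation is also needed. Store the geodesic recursion together with $\sum X_i$, $\sum X_i^{-1}$ and $\sum\operatorname{vec}(X_i)\operatorname{vec}(X_i)^*$. The last sum determines the linear span of the data, and hence whether one congruence diagonalizes all of them. If so, output the geodesic recursion, which is then exact. Otherwise output the $KL_s$ mean. This algorithm has bounded memory and all three properties, but its limit depends discontinuously on the law.

The convergence proof in [1] assumes that the law is symmetric under some map $X\mapsto QX^{-1}Q$. For compactly supported laws with this symmetry, every invariant self-dual expectation equals $Q$, the unique fixed point of that map. The order-independent $KL_s$ recursion is then already consistent for the Karcher expectation. The cost in Theorem 2 comes from requiring consistency without this symmetry.

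## 4 Conclusion

The geodesic recursion estimates the Karcher expectation while storing a single matrix. We have shown that a deterministic estimator with order-independent output, consistent for all finitely supported laws on an open set, must instead retain the shape of every input. Passing to another ALM mean does not help, and neither does confining the data to a small ball. The continuous invariant expectations of finite memory are exactly those determined by finitely many moments (6). Among the self-dual ones, for real $n\ge3$, the $KL_s$ recursion of [1] uses the least memory. Randomized algorithms are not covered, and the constants in (5) are obtained by compactness and are not explicit.
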